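# Repeated Goodharting in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodhart's law is usually drawn as a single hump: as a proxy reward is optimised, the true return rises and then falls. We ask how many times this can happen in one training run, and answer the question for the three optimisers of Karwowski et al. (2024). Say that a *collapse* occurs when the true return falls from the top tenth of its range to the bottom tenth, and let $H=1/(1-\gamma)$ be the effective horizon. In the worst case, the number of collapses is $\tilde\Theta(|S|)$ under Boltzmann rationality, and $\tilde\Theta\big(|S|\sqrt{H\min\{|A|,H\}}\big)$ under maximal causal entropy. Under steepest ascent with two actions it is $2^{\Theta(|S|)}$, for every discount factor. The upper bounds control the total variation of the true return, and follow from writing the policy as a Gibbs distribution over deterministic policies. The lower bounds hold however small the angle between the two rewards is. We also determine the worst case for maximal causal entropy when returns are measured on an absolute scale.

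## 1 Introduction

The reward function that an agent is trained on is rarely the one that its designer cares about. When it is only a proxy, more optimisation can make the agent worse. Karwowski et al. (2024) study this effect in Markov decision processes (MDPs) by plotting the true return against optimisation pressure. Their experiments use two regularised optimisers, Boltzmann rationality and maximal causal entropy (MCE). Their explanation uses a third, steepest ascent in the polytope of occupancy measures, which the first two are taken to approximate. Steepest ascent turns whenever it meets a new face of the polytope, and any turn may send the true return downwards.

A later turn could just as well send it back up. This matters to anyone who monitors a training run, since a drop might be temporary, and two good checkpoints might have a very bad policy between them. We therefore ask: *How many times can the true return collapse and recover? Which features of the environment limit this number? Does the choice of optimiser matter?*

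We show that the three optimisers give three different answers:

| Optimiser | Worst-case number of collapses |
|---|---|
| Boltzmann rationality | $\tilde\Theta(\lvert S\rvert)$ |
| Maximal causal entropy | $\tilde\Theta\big(\lvert S\rvert\sqrt{H\min\{\lvert A\rvert,H\}}\big)$ |
| Steepest ascent (two actions, any discount) | $2^{\Theta(\lvert S\rvert)}$ |

Here $\tilde\Theta$ hides powers of $\log(|S||A|H)$. First, we prove the two regularised cases, and deduce that a short list of checkpoints, chosen from the proxy alone, captures the curve of every possible true reward. Next, we show that steepest ascent can be made to collapse once for each satisfying assignment of an arbitrary Boolean circuit. Finally, we work out how the picture changes when returns are not normalised by their range.

### 1.1 Related Work

Gao et al. (2023) fit single-humped curves to the overoptimisation of learned reward models, and Karwowski et al. (2024) summarise each curve by the distance from its peak to its endpoint. Skalse et al. (2022) characterise when a proxy can be hacked at all, while Laidlaw et al. (2025) and Liu et al. (2026) design objectives that resist hacking. None of these works bounds how often the true return can fall. The closest result that we know of is due to Khalaf et al. (2025, Theorem 1), who state that the curve has at most one interior extremum for a class of one-step methods that includes exponential tilting. This conclusion needs a further assumption on the true reward, as the one-state example in Appendix A.2 shows.

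Steepest ascent is a form of the gravitational method of Chang & Murty (1989), which can take exponentially many steps on general linear programs (Morin et al., 2001). For MDPs, Kaul & Végh (2026) prove that the straight line complexity of the linear program can be exponential when the discount is part of the input. At a fixed discount, however, policy iteration and the simplex method with Dantzig's rule are strongly polynomial (Ye, 2011). Our exponential bound holds at every fixed discount, and it counts full swings of a second objective. The Euclidean length of gradient paths is studied by Gupta et al. (2021).

We borrow several ideas. The determinantal formula behind Proposition 1 appears in Müller & Montúfar (2022). Counting the scales at which actions are eliminated follows Ye (2011), and creating oscillations by repeated folding follows Telgarsky (2016). Computations have been embedded in the paths of other optimisers by Disser & Skutella (2015), Fearnley & Savani (2015) and Chatziafratis et al. (2019). The units in our embedding are the stop operators of hysteresis theory (Krasnosel'skii & Pokrovskii, 1989).

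## 2 Preliminaries

We consider finite MDPs with states $S$, actions $A$ (where $|A|\ge2$), transition function $\tau$, initial distribution $\mu$ and discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$, and logarithms are natural. A policy $\pi$ has a state transition matrix $P_\pi$ and an *occupancy measure* $\eta^\pi(s,a)=\sum_t\gamma^t\,\mathbb P(s_t=s,a_t=a)$. Its return under a reward $R$ is $J_R(\pi)=\eta^\pi\cdot R$. The occupancy measures form the polytope
$$\Omega=\Big\{\eta\ge0:\ \sum_a\eta(s,a)-\gamma\sum_{s',a'}\tau(s',a',s)\,\eta(s',a')=\mu(s)\text{ for all }s\Big\}.$$
Let $M_\tau$ be the orthogonal projection onto the linear space parallel to $\Omega$. The *projected angle* between two rewards is the angle between their images under $M_\tau$.

Throughout, $R_0$ is the true reward and $R_1$ is the proxy, and $J_{R_0}$ is not constant. We let $V^\star,Q^\star$ be the optimal value functions of the proxy, and call $\Delta(s,a)=V^\star(s)-Q^\star(s,a)\ge0$ the *gap* of an action. All proofs are in the appendix.

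### 2.1 Three Optimisers

Each optimiser produces a path of policies that begins at the uniform policy. For the first two, the path is indexed by the inverse temperature $\beta\in[0,\infty)$.

**Definition 1 (Boltzmann rationality).** The policy is $\pi_\beta(a|s)\propto\exp(\beta Q^\star(s,a))$.

**Definition 2 (Maximal causal entropy).** The policy $\pi_\beta$ maximises $\mathbb E\sum_t\gamma^t[\beta R_1(s_t,a_t)+\mathrm{Ent}(\pi(\cdot|s_t))]$ from every state, where $\mathrm{Ent}$ is the Shannon entropy.

**Definition 3 (Steepest ascent).** At $\eta\in\Omega$, take as velocity the Euclidean projection of $R_1$ onto the cone of feasible directions. Keep this velocity for as long as it is feasible, and then repeat.

The MCE path is also the trajectory of continuous-time natural policy gradient on the unregularised proxy (Müller & Cayci, 2024), so our results on MCE apply to that method too.

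### 2.2 Quantifying Repeated Goodharting

As in Karwowski et al. (2024), we normalise the true return by its range over all policies.

**Definition 4 (Goodhart curve).** The *Goodhart curve* of a path $(\pi_t)$ is
$$f(t)=\frac{J_{R_0}(\pi_t)-\min_\pi J_{R_0}(\pi)}{\max_\pi J_{R_0}(\pi)-\min_\pi J_{R_0}(\pi)}.$$
It has at least $N$ *collapses* if there are times $t_1<t_1'<\dots<t_N<t_N'$ with $f(t_i)\ge0.9$ and $f(t_i')\le0.1$. We write $\mathrm{TV}(f)$ for its total variation.

A curve with $N$ collapses has $\mathrm{TV}(f)\ge0.8N$. We prove upper bounds on the variation and lower bounds on the number of collapses, so each of our results determines the order of both.

## 3 Regularised Optimisers Goodhart Polynomially Often

The return is a complicated function of the policy, since a change at one state alters how often the others are visited. We handle this by passing to deterministic policies $\sigma:S\to A$. Let $\mathcal D(\pi)=\det(I-\gamma P_\pi)$.

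**Proposition 1.** *For every policy $\pi$, the weights*
$$\nu_\pi(\sigma)=\frac{\mathcal D(\sigma)}{\mathcal D(\pi)}\prod_s\pi(\sigma(s)|s)$$
*form a probability distribution, and $J_R(\pi)=\mathbb E_{\sigma\sim\nu_\pi}J_R(\sigma)$ for every reward $R$. Moreover, $H^{-|S|}\le\mathcal D(\pi)\le1$ and $\nu_\pi(\sigma(s)=a)\le H\pi(a|s)$.*

If $\pi$ is a softmax policy, then $\nu_\pi$ is a Gibbs distribution. Along both regularised paths, its log-partition function $\psi$ can be chosen to decrease, and the Goodhart curve can move no faster than $\psi$ does. The total decrease of $\psi$ is thus a budget from which every rise and fall must be paid.

**Theorem 1 (Boltzmann rationality).** *In every MDP, and for all $R_0,R_1$,*
$$\mathrm{TV}(f)\le|S|\log(|A|H).$$
*For all $|S|$, $|A|$ and $\gamma$, there is an instance with at least $\lfloor(|S|-1)/8\rfloor$ collapses.*

An MCE policy also responds to the entropy that it expects to collect in the future. This makes the budget larger by a factor of about $H$. With few actions, however, the number of collapses grows only like $\sqrt H$.

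**Theorem 2 (Maximal causal entropy).** *Let $\mathcal L=\log|A|\cdot\log(|S||A|H)$. In every MDP, and for all $R_0,R_1$,*
$$\mathrm{TV}(f)\le|S|\cdot\min\Big\{4\sqrt{|A|H\mathcal L},\ \ 2H\log|A|\Big\}.$$
*There are absolute constants $c,C>0$ such that, whenever $|S|\ge C\log(2H)$, some instance has at least*
$$c\,\frac{|S|\sqrt{H\min\{|A|,H\}}}{\log(2H)}$$
*collapses.*

Let us explain the square root. The function $\psi$ is convex, and this implies that spending $x$ units of budget during one doubling of $\beta$ moves the curve by only about $\sqrt x$. Moreover, very little happens unless $\beta\Delta(s,a)$ is of moderate size for some pair $(s,a)$, so only about $|S||A|$ doublings matter. Spreading a budget of $|S|H$ evenly over them gives a variation of $|S|\sqrt{|A|H}$. Our construction attains both steps of this calculation.

These bounds on the speed of $f$ do not involve the true reward, which has a useful consequence.

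**Corollary 1 (Checkpoints).** *Let $B$ be the upper bound in Theorem 1 or 2, and let $\delta>0$. There are at most $B/\delta+1$ checkpoints, depending only on the environment and the proxy, such that for every true reward, the Goodhart curve is always within $\delta$ of its value at the latest checkpoint.*

In particular, the best checkpoint is within $\delta$ of the best policy on the whole path.

## 4 Steepest Ascent Can Goodhart Exponentially Often

Steepest ascent has no comparable budget. Its Goodhart curve can trace out the truth table of any small circuit.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\delta>0$, and let $\mathcal C$ be a Boolean circuit with $n$ inputs and $g$ gates of fan-in at most two. There is an instance with two actions and $O(n+g)$ states in which the Goodhart curve of steepest ascent is uniformly within $\delta$ of a curve of the following form.*

1. *It first rises monotonically from $1/2$ to $1$.*
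2. *It then goes through rounds $k=0,\dots,2^n-1$. If $\mathcal C(k)=0$, it stays at $1$ during round $k$. If $\mathcal C(k)=1$, it falls monotonically to $0$ and climbs monotonically back to $1$.*
3. *After the last round, it stays at $1$.*

*For rational $\gamma$, the instance can be computed from $\mathcal C$ in polynomial time.*

The agent in this environment makes just one decision that affects its return, after which it enters an absorbing state. All of the complexity comes from the Euclidean metric. Different initial states share the same absorbing states, so moving the policy at one of them changes the steepest direction at another. We use this coupling to wire the states into a circuit.

**Corollary 2.** *Fix $\gamma\in(0,1)$, and consider steepest ascent with two actions.*

1. *The worst-case number of collapses and the worst-case variation are both $2^{\Theta(|S|)}$.*
2. *For rational $\gamma$, it is NP-hard to decide whether a collapse occurs, even given both rewards.*
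3. *Fix $\theta<\pi/2$. The early stopping rule of Karwowski et al. (2024), which halts once the proxy gain per unit of distance is below $\sin\theta\,\|M_\tau R_1\|$, can take $2^{\Omega(|S|)}$ steps to halt.*

One might hope that repeated collapses require a poor proxy. If quality is measured by the projected angle, they do not.

**Proposition 2.** *For every $\theta>0$, the lower bounds in Theorems 1 and 2 and Corollary 2(1) can be attained, with one extra state, by rewards whose projected angle is at most $\theta$.*

## 5 Measuring Goodharting on an Absolute Scale

Normalising by the range allows a rarely visited state to carry most of the true return. We may instead assume that $R_0$ takes values in $[0,1]$, and count the collapses of the *absolute curve* $\bar f(t)=(1-\gamma)J_{R_0}(\pi_t)\in[0,1]$. For MCE the worst case is then $\tilde\Theta(\min\{\sqrt{|S||A|H},H\})$, which stays bounded as the state space grows.

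**Theorem 4.** *Under MCE, $\mathrm{TV}(\bar f)\le4\sqrt{|S||A|H\mathcal L}$. Moreover, for all $\beta_0<\beta_1<\cdots$,*
$$\sum_i\big(\bar f(\beta_{i+1})-\bar f(\beta_i)\big)^2\le\tfrac12H\log|A|,$$
*so $\bar f$ has at most $H\log|A|$ collapses. There are absolute constants $c,C>0$ such that, whenever $H\ge C$ and $|S|\ge C\log H$, there is an instance in which $\bar f$ has at least $c\min\{\sqrt{|S||A|H},H\}$ collapses.*

For steepest ascent at a fixed discount, the normalisation is essential to Theorem 3.

**Proposition 3.** *The path of steepest ascent has Euclidean length $O(|S||A|H^2\log(|S||A|H))$. Hence $\mathrm{TV}(\bar f)=O((|S||A|)^{3/2}H\log(|S||A|H))$.*

## 6 Discussion

**Key assumptions:** We assume exact optimisation over all tabular policies. The upper bounds need no further assumptions. The lower bounds use rewards or probabilities of very different magnitudes, and we do not claim that they describe typical environments.

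**Significance and Implications:** A Goodhart curve need not have a single hump, even when the projected angle is tiny. The distance from peak to endpoint can also miss a great deal: it is at most $2\delta$ in Theorem 3, however many collapses occur. Furthermore, the regularised optimisers do not approximate steepest ascent in general. In the same environment, their curves can have variation $O(|S|)$ while that of steepest ascent has variation $2^{\Omega(|S|)}$. Corollary 1 gives a reason to prefer the regularised paths, since they can be audited with polynomially many evaluations of the true reward.

**Limitations and Future Work:** We leave logarithmic gaps in Theorems 1, 2 and 4, and we do not find the best exponent in Corollary 2. On the absolute scale, we have matching bounds only for MCE. It would also be interesting to know which parametrised policy classes retain a budget like the one in Section 3.

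## A Proofs

### A.1 Proof of Proposition 1

Let $r_\pi(s)=\sum_a\pi(a|s)R(s,a)$. By Cramer's rule, $\mathcal D(\pi)V^\pi_R(s')$ is the determinant of $I-\gamma P_\pi$ with column $s'$ replaced by $r_\pi$. Row $s$ of this matrix, like row $s$ of $I-\gamma P_\pi$, is the $\pi(\cdot|s)$-average of rows that depend only on $(s,a)$. Determinants are linear in each row, so
$$\mathcal D(\pi)=\sum_\sigma\mathcal D(\sigma)\prod_s\pi(\sigma(s)|s),\qquad \mathcal D(\pi)J_R(\pi)=\sum_\sigma\mathcal D(\sigma)J_R(\sigma)\prod_s\pi(\sigma(s)|s).$$
Next, $\mathcal D(\pi)=\exp(-\sum_{k\ge1}\gamma^k\operatorname{tr}(P_\pi^k)/k)$, and each trace lies in $[0,|S|]$. This gives the bounds on $\mathcal D$, and shows that the weights are nonnegative.

Finally, let $\pi'$ play $a$ at $s$ and agree with $\pi$ elsewhere. The first identity gives $\nu_\pi(\sigma(s)=a)=\pi(a|s)\mathcal D(\pi')/\mathcal D(\pi)$. The product $\mathcal D(\pi)[(I-\gamma P_\pi)^{-1}]_{ss}$ is a cofactor that does not involve row $s$, so it is the same for $\pi$ and $\pi'$. Its second factor lies in $[1,H]$, and hence $\mathcal D(\pi')/\mathcal D(\pi)\le H$. ∎

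### A.2 Proof of Theorem 1

The following lemma covers both regularised optimisers. Primes denote derivatives in $\beta$.

**Lemma 1.** *Let $\pi_\beta(a|s)=\exp(q_\beta(s,a)-U_\beta(s))$, where $U_\beta(s)=\log\sum_ae^{q_\beta(s,a)}$ and each $q_\beta(s,a)$ is smooth, convex and nonincreasing in $\beta$. Put $\psi(\beta)=\sum_sU_\beta(s)+\log\mathcal D(\pi_\beta)$. Then*
$$|f'|\le-\psi'\le H\sum_s|U'(s)|\qquad\text{and}\qquad|f'|\le\tfrac12\sqrt{\psi''}.$$

*Proof.* By Proposition 1,
$$\nu_{\pi_\beta}(\sigma)=\mathcal D(\sigma)\exp\Big(\sum_sq_\beta(s,\sigma(s))-\psi(\beta)\Big).$$
Let $J(\sigma)\in[0,1]$ be the normalised true return, and let $X(\sigma)=-\sum_sq'(s,\sigma(s))\ge0$. With expectations taken under $\nu_{\pi_\beta}$, we have $f=\mathbb EJ$, and differentiation gives
$$\psi'=-\mathbb EX,\qquad f'=-\mathbb E[(J-f)X],\qquad\psi''=\operatorname{Var}X+\mathbb E\sum_sq''(s,\sigma(s))\ge\operatorname{Var}X.$$
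Since $|J-f|\le1$, we get $|f'|\le\mathbb EX$. The last claim of Proposition 1 gives $\mathbb EX\le H\sum_{s,a}\pi_\beta(a|s)|q'(s,a)|=H\sum_s|U'(s)|$. Since $\operatorname{Var}J\le1/4$, Cauchy–Schwarz gives the final bound. ∎

**Upper bound.** Take $q_\beta=-\beta\Delta$. Then $U_0(s)=\log|A|$, and $U_\beta(s)\ge0$ because some action has gap zero. So $\psi$ decreases by at most $|S|\log|A|+|S|\log H$ in total, and Lemma 1 applies.

**Lower bound.** We give an instance that works for MCE as well. By a *cost* we mean the negative of a proxy reward.

Arrange $4k$ states in a line, divided into $k$ blocks of four, and start at the first state. Add an absorbing sink at the end, with zero rewards. At each state of the line, one action moves forward at no cost. The other actions exit to the sink, at cost $\rho_i$ in block $i$. An exit at time $t$ has true reward $\gamma^{-t}$ if its block is odd, and all other true rewards are zero. Then $f$ is the probability of exiting in an odd block.

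Choose $\rho_1\gg\dots\gg\rho_k>0$, and choose $\beta_1<\dots<\beta_k$ so that $\beta_i\rho_i$ is as small, and $\beta_i\rho_{i-1}$ as large, as we please. At $\beta_i$, the policy reaches block $i$ with probability $1-o(1)$. It then moves forward from each state of that block with probability at most $1/2+o(1)$. For MCE, this is because the sink has the largest possible regularised value, $H\log|A|$. The policy therefore exits in block $i$ with probability at least $15/16-o(1)>0.9$. This gives $\lfloor k/2\rfloor$ collapses. Here and below, any unused states are made unreachable. ∎

**A one-state example.** Take a single state with $k$ groups of actions. Group $j$ has $20^j$ actions, cost $\rho_j$ and true reward $j\bmod2$, where $0<\rho_1\ll\dots\ll\rho_k$. Both regularised optimisers reduce to the exponential tilt $\pi_\beta\propto e^{\beta R_1}$. As $\beta$ grows, groups $k,k-1,\dots,1$ each in turn have probability at least $0.95-o(1)$. This gives $\Omega(\log|A|)$ collapses.

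### A.3 Proof of the Upper Bound in Theorem 2, and of Corollary 1

The proxy value of any policy at $s$ is $V^\star(s)-\mathbb E\sum_t\gamma^t\Delta(s_t,a_t)$. The MCE policy therefore attains
$$U_\beta(s):=\max_\pi\ \mathbb E\Big[\sum_t\gamma^t\big(\mathrm{Ent}(\pi(\cdot|s_t))-\beta\Delta(s_t,a_t)\big)\ \Big|\ s_0=s\Big].$$
This function of $\beta$ is convex and nonincreasing, with values in $[0,H\log|A|]$. The soft Bellman equation (see Geist et al., 2019) states that $U_\beta$ is the unique solution of
$$U_\beta(s)=\log\sum_ae^{q_\beta(s,a)},\qquad q_\beta(s,a)=-\beta\Delta(s,a)+\gamma\,\mathbb E_{s'\sim\tau(s,a)}U_\beta(s'),\tag{1}$$
and that $\pi_\beta=\exp(q_\beta-U_\beta)$. The solution is smooth by the implicit function theorem, so Lemma 1 applies. The total decrease of $\psi$ is at most
$$|S|(H\log|A|+\log H)\le\Lambda:=2|S|H\log|A|.$$
Hence $\mathrm{TV}(f)\le\Lambda$.

For the other bound, put $w=|S|^2|A|H^2$. Call $\beta$ *active* if some pair $(s,a)$ satisfies
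$$1/w\le\beta\Delta(s,a)\le H\log|A|+\log w.$$
The ratio of these two limits is at most $2w^2\le w^3$. The set $\mathcal I$ of active values therefore has $\int_{\mathcal I}d\beta/\beta\le6|S||A|\log(|S||A|H)$.

*Active values.* For each $b>0$ we have $\int_0^b\beta\psi''\,d\beta=b\psi'(b)+\psi(0)-\psi(b)\le\Lambda$. By Lemma 1 and Cauchy–Schwarz,
$$\int_{\mathcal I}|f'|\,d\beta\le\frac12\Big(\int_0^\infty\beta\psi''\,d\beta\Big)^{1/2}\Big(\int_{\mathcal I}\frac{d\beta}\beta\Big)^{1/2}\le\sqrt3\,|S|\sqrt{|A|H\mathcal L}.\tag{2}$$

*Inactive values.* Differentiating (1) gives $|U'(s)|=\sum_a\pi_\beta(a|s)\big(\Delta(s,a)+\gamma\,\mathbb E|U'(s')|\big)$. It follows that $\max_s|U'(s)|\le H\sum_{s,a}\pi_\beta(a|s)\Delta(s,a)$. Also $\pi_\beta\le e^{q_\beta}\le e^{H\log|A|-\beta\Delta}$, so
$$H\sum_s|U'(s)|\le|S|H^2\sum_{s,a}\Delta(s,a)\min\big\{1,e^{H\log|A|-\beta\Delta(s,a)}\big\}.\tag{3}$$
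Each term of the last sum has integral at most $1/w$ below its own active interval, and at most $1/w$ above it. So (3) has integral at most $2$ outside $\mathcal I$, and by Lemma 1 the same is true of $|f'|$.

Since $|S|\sqrt{|A|H\mathcal L}\ge\sqrt2\log2>0.9$, adding $2$ to (2) gives $\mathrm{TV}(f)\le4|S|\sqrt{|A|H\mathcal L}$. ∎

For Corollary 1, note that we have bounded the integral of $\min\{-\psi',\frac12\sqrt{\psi''}\}$, which does not depend on $R_0$. Place a checkpoint wherever its integral from $0$ first reaches a multiple of $\delta$. ∎

### A.4 Proof of the Lower Bound in Theorem 2

In this section all costs are nonnegative, and every state has an action of cost zero. Thus $V^\star=0$, and the gap in (1) is just the cost. Costs are zero unless stated otherwise.

We allow a state to have fewer than $|A|$ actions. To justify this, restore the missing actions with a very large cost. For fixed $\beta$, equation (1) defines a $\gamma$-contraction that depends continuously on the transition probabilities and on the numbers $e^{-\beta\Delta}\in[0,1]$. Any finite set of strict inequalities for the policy therefore survives this change, as well as any small enough change in $\tau$.

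We use two absorbing states. The state $F$ has two actions, so $U(F)=h:=H\log2$. The state $Z$ has one action, so $U(Z)=0$.

**Lemma 2 (Oscillator).** *Let $n\ge1$ and $2\le k\le|A|$, with $4000nk\le H$. There is an MDP with $2n+O(\log H)$ states, including a state $o$ with two actions of cost zero, in which $q_\beta(o,0)-q_\beta(o,1)$ falls from above $100$ to below $-100$ at least $\sqrt{nkH}/300$ times as $\beta$ ranges over $(0,\infty)$.*

*Proof.* Say that a function *crosses* an interval $N$ times if it alternates between the two endpoints at $N+1$ increasing values of $\beta$.

*Step 1: a slow oscillation.* Take absorbing states $X_1,Y_1,\dots,X_n,Y_n$. Each has one action of cost zero and $k-1$ actions of positive cost, and its value is $U=H\log\sum_ae^{-\beta\Delta(a)}$. List all of the positive costs in consecutive pairs, each consisting of a cost of some $Y_i$ followed by a cost of the matching $X_i$. Make this list decrease rapidly. As $\beta$ grows, the actions are then eliminated one at a time, in the order of the list. Between eliminations, a state with $r$ surviving actions has value as close to $H\log r$ as we please.

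Let $u_0$ have one action, leading to a uniformly random $X_i$, and let $w_0$ have one action, leading to a uniformly random $Y_i$. Put $y_0=U(u_0)-U(w_0)$. This is close to $0$ before and after each pair of eliminations. In the middle of a pair, it is close to $\frac{\gamma H}n\log\frac r{r-1}>\frac{\gamma H}{nk}$ for some $2\le r\le k$. With $\ell_0=H/(8nk)$, it follows that $y_0$ crosses $I_0=[\ell_0,2\ell_0]$ at least $2n(k-1)$ times.

*Step 2: folding.* Suppose that $y_j=U(u_j)-U(w_j)$ crosses $N$ times an interval $I_j$ of length $\ell_j$ and midpoint $c_j>0$. Define $p_j$ by $p_j/(1-p_j)=c_j/h$, and put $g_j=\gamma(1-p_j)$. Add a state $u_{j+1}$ with two actions:

- Action $0$ leads to $u_j$ with probability $1-p_j$, and otherwise to $Z$.
- Action $1$ leads to $w_j$ with probability $1-p_j$, and otherwise to $F$.

Add also a state $w_{j+1}$ with two identical actions, whose transition law is the average of these two. By (1),
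$$z_j:=q(u_{j+1},0)-q(u_{j+1},1)=g_j(y_j-c_j),\qquad y_{j+1}=\log\cosh(z_j/2).$$
Put $\ell_{j+1}=\log\cosh(g_j\ell_j/4)$. Then $y_{j+1}=\ell_{j+1}$ when $y_j$ is at either end of $I_j$, and $y_{j+1}=0$ when $y_j=c_j$. So $y_{j+1}$ crosses $I_{j+1}=[0,\ell_{j+1}]$ at least $2N$ times.

*Step 3: the amplitude.* Let $m\ge0$ be the largest integer with $\ell_04^{-m}\ge500$. Since $x-\log2\le\log\cosh x\le x$ for $x\ge0$,
$$g_j\ell_j/4-\log2\le\ell_{j+1}\le\ell_j/4.$$
The upper bound gives $\sum_jp_j\le\sum_jc_j/h\le5\ell_0/(3h)<0.16$. Hence $\prod_{j\le m}g_j\ge1-(m+1)/H-0.16\ge1/2$. Iterating the lower bound now gives
$$g_m\ell_m\ge\tfrac12\ell_04^{-m}-\tfrac43\log2>200.$$
Take $o=u_{m+1}$. Its logit difference $z_m$ crosses $[-g_m\ell_m/2,\ g_m\ell_m/2]$ at least $2n(k-1)2^m$ times, and half of these crossings are falls. By maximality, $4^m>H/(16000nk)$, so $n(k-1)2^m\ge\sqrt{nkH}/300$. ∎

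If $H<8000$, the instance in Appendix A.2 proves the lower bound. Otherwise, apply Lemma 2 with $n=1$ and $k=\min\{|A|,\lfloor H/4000\rfloor\}$. Take $N=\Omega(|S|/\log H)$ copies, with output states $o_1,\dots,o_N$.

Add states $G_1,\dots,G_N$, and start at $G_1$. At $G_i$, the action *enter* has cost $\rho_i$ and leads to $F$, while *pass* leads to $Z$. The log-odds of entering are $\gamma h-\beta\rho_i$, where $\gamma h>5000$.

Rescaling the costs in one copy rescales the values of $\beta$ at which it oscillates. We can therefore place the oscillations of copy $i$ in a window $[\beta_i^-,\beta_i^+]$, and choose $\rho_i$, so that $\beta_i^+\rho_i\le1$ while $\beta_{i+1}^-\rho_i$ is as large as we please. In window $i$, we then have
$$\lambda_i:=\pi_\beta(\text{enter}|G_i)\prod_{j<i}\pi_\beta(\text{pass}|G_j)>0.99.$$

Now perturb the transitions. With a small probability $p$, *enter* at $G_i$ leads to $o_i$, and *pass* leads to $G_{i+1}$ (if $i<N$). For small enough $p$, all of our inequalities still hold at the finitely many relevant values of $\beta$.

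Set $R_0(o_i,0)=(\gamma p)^{-i}$, and let $R_0$ vanish elsewhere. Let all restored actions lead to $Z$. The state $o_i$ can be reached only at time $i$, and this has probability $p^i\lambda_i$. Hence, for every policy,
$$J_{R_0}(\pi)=\sum_i\lambda_i\,\pi(0|o_i),\qquad\sum_i\lambda_i\le1.$$
The range of $J_{R_0}$ is exactly $[0,1]$. At the relevant points of window $i$, it is within $0.01$ of $\pi_\beta(0|o_i)$. Every fall of every oscillator is therefore a collapse, giving at least $N\sqrt{kH}/300$ in total. ∎

### A.5 Proof of Theorem 3

Write $\mathcal N_K(x)=\{n:n\cdot(y-x)\le0\text{ for all }y\in K\}$ for the normal cone of a convex set $K$. We first record some standard facts.

**Lemma 3.** *Steepest ascent has at most $2^{|S||A|}$ linear segments, with strictly decreasing speeds. It is the unique Lipschitz path from its starting point that satisfies $R_1-\dot\eta\in\mathcal N_\Omega(\eta)$ almost everywhere.*

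*Proof.* Let $v$ be the velocity chosen at $\eta$. By Moreau's decomposition, $v$ is the unique shortest vector in $R_1-\mathcal N_\Omega(\eta)$, and $R_1-v$ is orthogonal to $v$. So $R_1-v$ remains normal to $\Omega$ along the whole segment, including its endpoint. The next velocity is thus the shortest vector in a set containing $v$. It differs from $v$, which is no longer feasible, so it is strictly shorter. The velocity depends only on the support of $\eta$, so no two segments begin with the same support. Uniqueness holds because the distance between two solutions cannot increase. ∎

A *unit* has a position $x(t)\in[0,c]$, where $c$ is its *capacity*, and an *input* $u(t)$. Its velocity equals its input, except that it stops when pushed against an end of $[0,c]$. In other words, $u-\dot x\in\mathcal N_{[0,c]}(x)$. A *network* is a list of units, in which each input is an affine function of the velocities of earlier units. We call such an affine function a *signal*. By induction along the list, each position is piecewise linear, and $|\dot x|\le|u|$.

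**Lemma 4 (Networks evaluate circuits).** *Given $\mathcal C$, one can compute in polynomial time a network of $O(n+g)$ units with the following property. If every unit starts at its midpoint, then the last unit has capacity $1$, and one minus its position is a curve of the form described in Theorem 3.*

*Proof.* Suppose for now that all positions are $0$ at time $0$. Let $T=2^{n+1}$, and let round $k$ be the interval $[2k,2k+2)$.

*A counter.* We construct signals $d_{n+1},\dots,d_0$ such that $d_j$ equals the $j$th binary digit of $\lfloor t\rfloor$ on $[0,T)$. Start with $d_{n+1}=0$. Given $d_{j+1}$, add two units of capacity $2^j$, with velocities $v$ and $v'$, and with the inputs shown below. The columns describe four consecutive intervals of length $2^j$.

| | 1st | 2nd | 3rd | 4th |
|---|---|---|---|---|
| $d_{j+1}$ | 0 | 0 | 1 | 1 |
| first input, $1-2d_{j+1}$ | 1 | 1 | −1 | −1 |
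| $v$ | 1 | 0 | −1 | 0 |
| second input, $2v+d_{j+1}-1$ | 1 | −1 | −2 | 0 |
| $v'$ | 1 | −1 | 0 | 0 |
| $d_j:=v-v'+d_{j+1}$ | 0 | 1 | 0 | 1 |

Both units return to $0$, so the pattern repeats. During round $k$, the signals $d_1,\dots,d_n$ are the bits of $k$.

*A reset signal.* Add a unit with capacity $T$ and input $1$. Its velocity $v_T$ is $1$ before time $T$ and $0$ afterwards. Let $e=d_0+K(1-v_T)$, where $K\ge1+\sup|d_0|$. Then $e=0$ in the first half of each round, and $e\ge1$ at all other times $t\ge0$.

*Gates.* Call a signal *Boolean* if, on the first half of each round, it is constant with value $0$ or $1$. If $p$ is Boolean, then so is $1-p$. Given Boolean signals $p$ and $q$, add a unit with capacity $1$ and input
$$p+q-1-K'e,\qquad K'\ge1+\sup|p+q-1|.$$
If this unit begins a round at $0$, then its velocity during the first half is $p\wedge q$. During the second half its input is at most $-1$, so it returns monotonically to $0$ in time for the next round. After time $T$ it stays at $0$. With these NOT and AND gates we obtain a Boolean signal equal to $\mathcal C(k)$ in round $k$. Let the last unit be the AND of this signal with itself. It travels from $0$ to $1$ and back in exactly the rounds with $\mathcal C(k)=1$.

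*Initialisation.* Now start every unit at its midpoint, at time $-1$. Put a new unit first in the list, with capacity $2$ and input $1$. Its velocity $v_\circ$ is $1$ before time $0$, and $0$ afterwards. Going through the other units in order, subtract $K_iv_\circ$ from the input of unit $i$, where $K_i$ is its capacity plus a bound on the rest of its input. This drives all of these units monotonically to $0$ by time $0$, and has no later effect.

*Size.* All of the required bounds can be computed in order from $|\dot x|\le|u|$. They grow by a constant factor per counter bit, so the bound on $e$ is $2^{O(n)}$, and they then grow by a factor $2^{O(n)}$ per gate. The coefficients before initialisation thus have polynomially many bits. Each initialisation step multiplies the bound by a number with polynomially many bits, so the same is true afterwards. ∎

Divide each position by its capacity, and shift time to begin at $0$. A network with $d$ units then takes the form
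$$b+L\dot x^\circ-\dot x^\circ\in\mathcal N_{[0,1]^d}(x^\circ),\qquad x^\circ(0)=(\tfrac12,\dots,\tfrac12),\tag{4}$$
where $b$ is a vector and $L$ is a strictly lower triangular matrix.

**Lemma 5 (MDPs simulate networks).** *Given (4), $\gamma$ and $\delta$, there is an MDP with actions $\{0,1\}$ and $3d$ states, and a proxy reward, with the following property. States $1,\dots,d$ are visited only at time zero, each with positive probability, and along steepest ascent $|\pi_t(1|i)-x_i^\circ(t)|\le\delta$ for all $i\le d$ and $t\ge0$. For rational data, the MDP can be computed in polynomial time.*

*Proof.* Let $\varepsilon>0$ be small, and let the initial distribution on $\{1,\dots,d\}$ be $\mu_i\propto\varepsilon^i$. Put
$$D=\operatorname{diag}(\mu),\qquad\kappa=\frac{\gamma^2H^2}{8d^2},\qquad\rho=1+\frac1\kappa,\qquad G=I-\rho DLD^{-1}.$$
The entries of $DLD^{-1}$ are $L_{ij}\varepsilon^{i-j}$, with $i>j$, so the entries of $G$ lie in $[-1,1]$ for small $\varepsilon$. Add absorbing states $j^+$ and $j^-$ for each $j\le d$. Action $a\in\{0,1\}$ at state $i$ leads to $j^\pm$ with probability $(1\pm aG_{ji})/(2d)$. Let $R_1(i,1)=2(1+\kappa)\mu_ib_i$, and let $R_1$ vanish elsewhere.

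Swapping the two actions at an absorbing state is an isometry of $\Omega$ that fixes both $R_1$ and the starting point. By uniqueness, steepest ascent keeps the policy uniform at those states. On this slice of $\Omega$, with $x_i=\pi(1|i)$,
$$\eta(i,1)=\mu_ix_i,\qquad\eta(i,0)=\mu_i(1-x_i),\qquad\eta(j^\pm,a)=\frac{\gamma H}{4d}\big(1\pm(GDx)_j\big).$$
In the coordinates $x$, the Euclidean inner product has matrix $Q=2D(I+\kappa G^\top G)D$, and the proxy return is $c\cdot x$ with $c=2(1+\kappa)D^2b$. Lemma 3 therefore gives $c-Q\dot x\in\mathcal N_{[0,1]^d}(x)$.

Using $\kappa\rho=1+\kappa$, we expand
$$\frac{D^{-2}Q}{2(1+\kappa)}=I-L-E,\qquad E=D^{-2}L^\top D^2(I-\rho L).$$
The normal cones of a cube are preserved by positive diagonal matrices, so
$$b+(L+E)\dot x-\dot x\in\mathcal N_{[0,1]^d}(x).\tag{5}$$
The entries of $D^{-2}L^\top D^2$ are $L_{ji}\varepsilon^{2(j-i)}$, with $j>i$. Thus, in the $\ell^\infty$ operator norm, $\|E\|\le\varepsilon^2\|L^\top\|(1+\rho\|L\|)$.

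To compare (4) and (5), we use the standard Lipschitz property of a unit. Suppose that two units $y,\tilde y$ on $[0,1]$ start together, and that their integrated inputs always differ by at most $\xi$. Then $|y-\tilde y|\le2\xi$. Indeed, write $y=y(0)+\int u-k$, where $\dot k\in\mathcal N_{[0,1]}(y)$, and likewise for $\tilde y$. Whenever $k-\tilde k>\xi$, we have $y<\tilde y$. Then $y<1$ and $\tilde y>0$, so $k$ cannot increase and $\tilde k$ cannot decrease. Hence $k-\tilde k\le\xi$ at all times, and the claim follows by symmetry.

Let $e_i=\sup_t|x_i-x_i^\circ|$. The term $E\dot x$ in (5) integrates to $E(x(t)-x(0))$, whose entries are at most $\|E\|$ in size at all times. So
$$e_i\le2\|L\|\max_{j<i}e_j+2\|E\|,$$
and by induction $e_i\le(2+2\|L\|)^i\|E\|$. A value of $\varepsilon$ with polynomially many bits makes this at most $\delta$. ∎

To prove Theorem 3, apply Lemma 5 to the network of Lemma 4. Let $R_0(d,0)=1$, and let $R_0$ vanish elsewhere. Then $J_{R_0}=\mu_d(1-x_d)$, so the Goodhart curve is exactly $1-x_d$. ∎

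### A.6 Proofs of Proposition 2 and Corollary 2

Given any instance, add a new absorbing state with initial probability $m$, and scale the other initial probabilities by $1-m$. Under both $R_0$ and $R_1$, give one action at the new state reward $K$, and the others reward $0$.

The regularised policies at the old states do not change. The new polytope is the orthogonal product of $(1-m)\Omega$ and a simplex of total mass $mH$. By Lemma 3, steepest ascent acts independently on the two factors. In the old factor it has the same sequence of velocities as before, with all durations multiplied by $1-m$.

*Proposition 2.* We have $\|M_\tau R_1\|\ge K/\sqrt2$, while $\|R_0-R_1\|$ does not depend on $K$ or $m$. Choose $K$ so large that the projected angle is at most $\theta$. The new state contributes at most $mHK$ to the true return. So, as $m\to0$, the Goodhart curve converges uniformly to the old one, up to the change of time. All of our collapses satisfy their inequalities strictly, and therefore persist. ∎

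*Corollary 2.* With $\delta=0.05$ in Theorem 3, the number of collapses equals the number of satisfying assignments of $\mathcal C$. This proves (2). A circuit that always outputs $1$ gives the lower bound in (1). The upper bound follows from Lemma 3, since $f$ varies by at most $1$ on each segment.

For (3), add the new state to this last instance. Until time $mH/K$, the new factor moves with speed $K/\sqrt2$. The proxy gain per unit of distance equals the total speed, so it is at least $K/\sqrt2$ during this time. If $r$ is the norm of the old proxy, then $\|M_\tau R_1\|^2\le K^2/2+r^2$. For large $K$, the rule therefore does not halt before time $mH/K$. Now take $m$ so close to $1$ that the old factor has completed all of its $2^{\Omega(|S|)}$ segments by then. ∎

### A.7 Proof of Theorem 4

Stop the trajectory at an independent time $T$ with $\mathbb P(T\ge t)=\gamma^t$, and let $\mathbb P_\beta$ be the law of the stopped trajectory under $\pi_\beta$. Then $\bar f(\beta)=\mathbb E_\beta R_0(s_T,a_T)$. With the notation of (1), put $\bar U(\beta)=\mu\cdot U_\beta$. This is convex and nonincreasing, with values in $[0,H\log|A|]$.

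*Total variation.* The score of $\mathbb P_\beta$ is $Y=\sum_{t\le T}(q'(s_t,a_t)-U'(s_t))$, and $\bar f'=\mathbb E[(R_0(s_T,a_T)-\frac12)Y]$. The summands of $Y$ are martingale differences, so
$$\mathbb EY^2=\sum_t\gamma^t\,\mathbb E\operatorname{Var}_{a\sim\pi_\beta(\cdot|s_t)}q'(s_t,a)=\bar U''.$$
The second equality holds because differentiating (1) twice gives $U''(s)=\operatorname{Var}_aq'(s,a)+\gamma(P_{\pi_\beta}U'')(s)$. Hence $|\bar f'|\le\frac12\sqrt{\bar U''}$. We also have $|\bar f'|\le\frac12\mathbb E|Y|\le H\max_s|U'(s)|$. Use the first bound on the active set, as in (2), and the second outside it, as in (3). This gives
$$\mathrm{TV}(\bar f)\le\tfrac12\sqrt{6|S||A|H\mathcal L}+2\le4\sqrt{|S||A|H\mathcal L}.$$

*Squared increments.* Under any policy, (1) telescopes to give
$$\mathbb E\sum_t\gamma^t\log\pi_\beta(a_t|s_t)=-\beta\,\mathbb E\sum_t\gamma^t\Delta(s_t,a_t)-\bar U(\beta).$$
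For $\beta<\tilde\beta$, Pinsker's inequality therefore gives
$$2\big(\bar f(\tilde\beta)-\bar f(\beta)\big)^2\le\mathrm{KL}(\mathbb P_{\tilde\beta}\,\|\,\mathbb P_\beta)=\bar U(\beta)-\bar U(\tilde\beta)-(\tilde\beta-\beta)\,\Delta\cdot\eta^{\pi_{\tilde\beta}}.$$
Drop the last term, and sum over consecutive pairs.

*Lower bound.* Apply Lemma 2 with $k=\min\{|A|,\lfloor H/4000\rfloor\}$ and $n=\min\{\lfloor|S|/4\rfloor,\lfloor H/(4000k)\rfloor\}$. Then $nk=\Omega(\min\{|S||A|,H\})$. Start at $o$. Let each action $a$ at $o$ keep its transition law with probability $1/20$, and otherwise lead to its own copy $Z_a$ of $Z$. This divides the logit difference by $20$, so it now falls from above $5$ to below $-5$. Let the true reward be $1$ at $Z_0$ and $0$ elsewhere. Then $\bar f=0.95\,\gamma\,\pi_\beta(0|o)$, and each of the at least $\sqrt{nkH}/300$ falls is a collapse. ∎

### A.8 Proof of Proposition 3

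Let $v\ne0$ be the velocity at $\eta=\eta^\pi$. Let $\bar\Delta$ be the largest gap in the support of $\eta$, attained at $(s,a)$. We claim that
$$\frac{\bar\Delta}{2H}\le\|v\|\le\sqrt{|S||A|}\,\bar\Delta.\tag{6}$$
Since $v$ is nonnegative outside the support of $\eta$, we have $\|v\|^2=R_1\cdot v=-\Delta\cdot v\le\bar\Delta\|v\|_1$. This gives the upper bound.

For the lower bound, let $\zeta^\star$ be the occupancy measure of an optimal policy started at $s$. Let $\zeta$ be the occupancy measure obtained by starting with $(s,a)$ and then following $\pi$. Both satisfy the same flow equations, and the support of $\zeta$ lies in that of $\eta$. So $\zeta^\star-\zeta$ is a feasible direction at $\eta$. Its norm is at most $2H$, and its proxy gain is $\Delta\cdot\zeta\ge\bar\Delta$. Since $\|v\|$ is the largest gain per unit of distance, (6) follows.

The proxy return that remains to be gained is $\Delta\cdot\eta\le H\bar\Delta\le2H^2\|v\|$. The path therefore travels a distance of at most $4H^2$ while its speed lies in any one interval $(2^{j-1},2^j]$. There are at most $|S||A|$ possible values of $\bar\Delta$, so by (6) the speed visits $O(|S||A|\log(|S||A|H))$ such intervals. This bounds the length. Multiplying by $(1-\gamma)\|R_0\|\le\sqrt{|S||A|}/H$ bounds $\mathrm{TV}(\bar f)$. ∎
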